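# Assign-to-Seat: How Bounded Regret Depends on the Number of Legs

Claude

*Autonomous unpublished manuscript*

We study the sale of train tickets when every accepted request must immediately receive one seat for the whole trip. Zhu, Liu, Wang and Wang proved that the revenue loss stays bounded as capacity and demand grow, provided every itinerary is still in demand at the end of the horizon. Their constant involves an unquantified sensitivity parameter of a linear program. We replace it by an explicit bound.

Let $M$ be the number of legs and $R$ the most that one seat can earn. Suppose that requests are independent over time, and that each itinerary has average arrival rate at least $\lambda$ over every final stretch of the horizon. If the train starts empty, or more generally has an NSE capacity matrix, a polynomial-time policy has regret $O(RM\log^2(2M)/\lambda)$ against the hindsight optimum, for every horizon and capacity. This is optimal up to the logarithms: for $\lambda\le c/M$, with $c$ an absolute constant, there are empty-train instances with time-varying rates on which every policy has regret $\Omega(RM/\lambda)$. For arbitrary initial occupancy, regret $2^{O(M^2\log 2M)}R/\lambda$ is achievable, and for small $\lambda$ regret $2^{\Omega(M)}R/\lambda$ can be unavoidable.

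*Key words:* revenue management, capacity control, seat assignment, bounded regret, network flows

## 1. Introduction

A railway that prints a seat number on each ticket makes two decisions per request: whether to accept it, and where to put the passenger. The second decision splits a free stretch of one seat into shorter ones. A poor choice can make a later request impossible to serve although every leg still has room.

Zhu et al. (2023), henceforth ZLWW, introduced this *assign-to-seat* problem. We follow the numbering of their working paper. Their main result, Theorem 5, states that re-solving a linear program in every period loses $O(1)$ revenue when seats and demand are scaled together. It assumes that every itinerary with positive demand can arrive in the last period.

The $O(1)$ hides the size of the route. Summing the series in their proof gives a bound of order $l\,\delta^2M^6\lambda^{-2}$, with $\lambda^{-1}$ in place of $\lambda^{-2}$ for stationary arrivals. Here $l$ depends on the fares, and $\delta$ is a Lipschitz constant that is not estimated. This leaves three questions:

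1. Can the loss be bounded by a polynomial in $M$?
2. Does the initial occupancy of the train matter?
3. How much revenue does immediate seat assignment cost? ZLWW raise this comparison in their conclusion.

For the first question, we prove the bound $O(RM\log^2(2M)/\lambda)$ under their demand condition (Theorem 1). It holds for all NSE capacity matrices, the class on which ZLWW solve the static problem in polynomial time. This class contains the empty train. Against the hindsight benchmark, which their proof also uses, the bound is tight up to the logarithmic factor (Theorem 2).

For the second question, we show that regret can be exponential in $M$ outside this class (Theorem 2). The dependence on $\lambda$ can still be reduced to $1/\lambda$ for every capacity matrix (Proposition 3). For the third, we find that the worst-case cost of immediate assignment on an empty train is $RM/\lambda$, up to logarithms, for large $M$ and small $\lambda$ (Corollary 1).

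Our policy repeatedly forecasts the hindsight solution and gradually divides seats into slots for particular itineraries. The main new step is to hold back *partly divided* seats. If the forecast moves by about $\Delta$ at each stop, such a reserve absorbs the change while withholding only $O(M\Delta)$ slots from any itinerary.

We write $\mathbf 1_e$ for a unit vector, $w(S)=\sum_{e\in S}w_e$, and $w_S$ for $w$ with the coordinates outside $S$ set to zero. Vector inequalities are componentwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in $e^{-\Omega(\theta)}$.

Section 2 gives the model, Section 3 develops deterministic tools, Section 4 contains the policy and the bounds, and Section 5 concludes. All proofs are in the supplement.

### Literature Review

**Network Revenue Management.** Bounded regret without nondegeneracy assumptions is due to Arlotto and Gurvich (2019) for one resource, and to Bumpensanti and Wang (2020) and Vera and Banerjee (2021) for networks. Banerjee and Freund (2024) and Li et al. (2024) obtain it with few re-solves in broader settings. The network bounds have constants that depend on the constraint matrix. We know of no earlier horizon-independent bound for the assign-to-seat problem that is polynomial in $M$.

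From this literature we take the principle of committing only to decisions that the hindsight solution is very likely to share. Planning from one sample path appears in Banerjee et al. (2020). For one resource, an $\Omega(1/\lambda)$ lower bound is Lemma 1 of Arlotto and Gurvich (2019), who credit the example to Kleinberg. Our lower bounds use the same tension between rare requests and demand noise, and use seat assignment to amplify the noise.

**Interval Scheduling and Matching.** Rusmevichientong et al. (2023), Hu and Wu (2026) and Zhang et al. (2026) give approximation ratios for related models in which intervals are assigned to individual units. Such ratios permit a loss proportional to total revenue.

Proposition 2 adapts the multiscale method of Ajtai et al. (1984). It is related to upright matching (Leighton and Shor 1989) and to online packing from a template (Rhee and Talagrand 1993). The cycle property in Lemma 2 is classical; see Granot and Veinott (1985).

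## 2. Model

The route has stops $0,\dots,M$, and leg $\ell$ joins stops $\ell-1$ and $\ell$. A *ticket* $e=(a,b)$ covers the legs between stops $a<b$ and has fare $p_e\ge0$. There are $T$ independent periods. Period $t$ brings at most one request, which is for $e$ with known probability $\lambda_e^t$. Let $E$ be the set of tickets with positive total demand, and let $n=|E|$.

The capacity matrix $C$ records which legs of which seats are initially free. A *maximal sequence* is a maximal free stretch of one seat. As in ZLWW, $C$ is *NSE* if any two maximal sequences have the same origin, have the same destination, or share no leg. Each request is either rejected or assigned, immediately and permanently, to a seat that is free on all its legs. Policies may be randomized.

Let $D$ be the vector of total demands and $\Phi(D)$ the best revenue attainable when $D$ is known in advance. A policy $\pi$ with expected revenue $V^\pi$ has regret
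$$\mathrm{Reg}(\pi)=\mathbb E\Phi(D)-V^\pi .$$
This is at least the *loss* of ZLWW, which is measured against the optimal online policy.

Let $R$ be the largest total fare of pairwise leg-disjoint tickets. Thus $\max_e p_e\le R\le M\max_ep_e$. If fares are roughly additive in distance, $R$ is at most of the order of the end-to-end fare.

Throughout we assume that, for some $\lambda>0$,
$$\sum_{s=T-t+1}^{T}\lambda_e^s\ge\lambda t\qquad\text{for all } e\in E,\ 1\le t\le T. \tag{1}$$
In particular, $n\le\min\{M^2,1/\lambda\}$.

ZLWW scale a base instance by repeating each seat and each period $\theta$ times. Their condition (22) says that $\lambda_e^T>0$ for all $e\in E$ in the base instance. It implies (1) for every $\theta$ with $\lambda=\min_e\lambda_e^T/T$, which is the constant $\lambda_{\min}$ in their proof.

## 3. The Static Problem

We first split an NSE instance into simpler pieces. This decomposition is essentially the one in the proof of Theorem 2 of ZLWW.

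**LEMMA 1.** *An NSE instance splits into separate instances, called blocks, with at most $2M$ legs in total and at most $2/\lambda$ legs each. Every block has a pivot leg such that each maximal sequence is the whole route of the block, a prefix ending before the pivot, or a suffix starting after it.*

For the rest of this section we fix a block and write $M$ for its number of legs. We build a network on its stops with three kinds of arcs:

- a *ticket arc* for each ticket;
- an *idle arc* for each leg;
- a *blocked arc* $(b,M)$ for each prefix type $(0,b)$, and $(0,a)$ for each suffix type $(a,M)$.

A *flow* is a nonnegative flow from $0$ to $M$. Equivalently, it is a nonnegative vector $Z$ with the same load $|Z|$ on every leg. A flow *describes* a stock of maximal sequences: $Z_f$ prefixes or suffixes for each blocked arc $f$, and whole seats for the rest of its value.

All blocked arcs contain the pivot, so a path uses at most one of them. A path decomposition of $Z$ therefore tells us how to *cut* this stock into $Z_e$ *slots* for each ticket $e$. A slot is a piece of one seat set aside for one passenger. The same reasoning applies when extra arcs represent other pieces. Cuts are never undone, and for now they may be fractional.

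A *plan* is a flow that describes the entire initial stock. Let $X(d)$ solve
$$\max\{p\cdot x:\ x\text{ is a plan},\ x_e\le d_e\ \ \forall e\in E\}, \tag{2}$$
with ties broken lexicographically.

**LEMMA 2.** *For integral $d$, the plan $X(d)$ is integral and has revenue $\Phi(d)$. At most $M$ ticket or idle arcs lie strictly between their bounds. Moreover, $X(d+\mathbf 1_e)-X(d)$ is zero or the signed incidence vector of a simple cycle.*

Call a linear functional *local* if its coefficients lie in $[-1,1]$ and vanish outside the arcs incident to one stop. By Lemma 2, one extra request changes a local functional of $X(d)$ by at most $2$.

The next result lets us start cutting before the final plan is known. Fix $\Delta_0>0$, an integer $K\ge0$ and a plan $\hat x$, and put $\Delta_k=2^k\Delta_0$. The *heavy* tickets are
$$H=\{e\in E:\hat x_e\ge10M\Delta_K\}.$$
The other ticket arcs and all idle arcs are *light*. A plan is *sparse* if it is positive on at most $M$ light arcs. Let $\beta$ be supported on $H$, with $0\le\beta_e\le\Delta_0$ and $\sum_e\beta_e\le M\Delta_0$.

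**PROPOSITION 1.** *If $\hat x$ is sparse, one can compute from it a family $\mathcal F$ of $O(M^3)$ local functionals, containing all coordinates, with the following property. Suppose sparse plans $x^K,x^{K-1},\dots$ are revealed one at a time and satisfy*
$$\|x^K-\hat x\|_\infty\le\Delta_K,\qquad |F(x^k-x^{k+1})|\le\Delta_k\quad(F\in\mathcal F,\ k<K). \tag{3}$$
*Then one can cut as they are revealed so that, after $x^k$, the cumulative slot counts satisfy $y^k_e\ge x^k_e-6M\Delta_k$. After $x^0$, the counts are exactly $x^0_e-Z_e$, where the flow $Z\ge\beta$ describes the stock still uncut.*

Near the end of the horizon we let tickets with nearby endpoints share slots. Let $\mu\ge0$ be a vector on $E$ with $\mu(E)\le t$, and let $\Lambda>0$. Define
$$\beta[S]=\min\{\mu(S),\sqrt{\Lambda\mu(S)}\},\qquad \beta_e=\beta[\{e\}],\qquad W=\big(8\lceil\log_2(2M+2)\rceil+1\big)\sqrt{\Lambda t}.$$

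**PROPOSITION 2.** *There are a family $\mathcal S$ of at most $2n$ nonempty subsets of $\operatorname{supp}\mu$, including its singletons and (if nonempty) the support itself, and a pool of shared slots for each set, such that:*

*(a) Any stock described by a flow $Z\ge\beta$, together with $W$ more whole seats, can be cut into the pools and $Z_e-\beta_e$ slots for each ticket $e$.*

*(b) Suppose that $\xi(S)\ge-\beta[S]$ for all $S\in\mathcal S$ and $\xi(\operatorname{supp}\mu)\le\sqrt{\Lambda t}$. If the pools receive at most $\beta_e+\xi_e$ requests for each $e\in\operatorname{supp}\mu$, and no others, then an online rule seats them all, in any order of arrival.*

We obtain extra seats by pretending that they exist. A passenger placed on such a *fictitious seat* is actually rejected, while the policy proceeds as though the passenger had been accepted. Each fictitious seat costs at most $R$. The same device removes fractions.

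**LEMMA 3.** *With $O(M/\lambda)$ further fictitious seats, the cuts in Propositions 1 and 2 can be replaced by integral cuts, made at the same times, that give at least as many slots of every kind.*

## 4. The Dynamic Problem

### 4.1. Staged Slot Release

We run the following policy separately on each block. Set
$$\Lambda=320\ln(2M),\qquad t_0=\lceil(48M/\lambda)^2\Lambda\rceil,\qquad t_k=2^kt_0,\qquad\Delta_k=2^k\sqrt{\Lambda t_0}.$$
Then
$$\lambda t_k\ge48M\Delta_k,\qquad \Delta_k^2/t_k=2^k\Lambda,\qquad \Lambda\le\Delta_0=O(M\log(2M)/\lambda). \tag{4}$$

Let $K\ge0$ be the least integer with $t_K\ge T$. Epoch $0$ consists of the last $t_0$ periods. For $k\ge1$, epoch $k$ consists of the periods among the last $t_k$ that are not among the last $t_{k-1}$. Epoch $K$ is truncated at the start of the horizon.

**Algorithm 1: Staged Slot Release (SSR), for $T>t_0$.**

1. Simulate two independent request sequences. Let $\hat D$ be the demand in the first. The plan $\hat x=X(\hat D)$ determines $H$ and $\mathcal F$. Let $\mu_e$ be the expected demand in epoch $0$ for $e\in H$, and $0$ otherwise. Proposition 2 with $t=t_0$ determines $\beta$ and the pools.
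2. At the start of epoch $k=K,\dots,0$, let $D^k$ count the real requests so far and the requests of the second simulation in the remaining periods. Put $x^k=X(D^k)$.
3. If the hypotheses of Proposition 1 hold so far, make its cuts. For $k=0$, then also make the cuts of Proposition 2(a). At the first violation, stop cutting permanently. If it occurs at $k=K$, first cut the entire stock according to $x^K$.
4. Give each request an unused slot of its own ticket if one exists. Otherwise reject it, with one exception. Once the pools exist and $D^0_e-x^0_e$ requests for a heavy ticket $e$ have been rejected, send further such requests to the pools.

The vector $\beta$ meets the conditions of Proposition 1, since $\beta_e\le\Delta_0$ and $\sum_e\beta_e\le\sqrt n\,\Delta_0$.

For $T\le t_0$, SSR uses only Proposition 2, with $Z=x=X(\mathbb ED)$, $\mu=x_E$ and $t=T$. It admits each request for $e$ independently with probability $x_e/\mathbb ED_e$. An admitted request takes a slot of its own ticket, or goes to the pools if none is left.

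SSR solves at most $K+2$ flow problems per block. Its total number of arithmetic operations is polynomial in $M$, $T$ and the number of seats.

### 4.2. Regret Bounds

Two lemmas support the analysis. The first shows that local functionals of the plan fluctuate on a scale that does not depend on $M$.

**LEMMA 4.** *Suppose $|f(d+\mathbf 1_e)-f(d)|\le2$ for all $d$ and $e$. Let $D'$ and $D''$ come from request sequences that are independent copies in at most $t$ specified periods and agree in the others. Then*
$$\mathbb P(|f(D')-f(D'')|>\Delta)\le2e^{-\Delta^2/(16t)}.$$

The second bounds the damage on bad sample paths. Let $Q^k$ be the real demand after epoch $k$, with $Q^0=0$. Let $y^k$ be the cumulative slot counts during epoch $k$. Let $\mathrm{Rev}$ be the revenue, including fictitious seats.

**LEMMA 5.** *Suppose a policy always gives a request an unused slot of its own ticket when one exists. Let $B_0,\dots,B_K$ be events and $s_k\ge0$ constants. Suppose that for each $k$, whenever none of $B_{k+1},\dots,B_K$ occurs, some vector $x^k$ satisfies $p\cdot x^k\ge\Phi(D^k)$ and, for all $e\in E$,*
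$$x_e^k\le D_e^k,\qquad y_e^k\ge x_e^k-s_k,\qquad y_e^j+Q_e^j\ge x_e^k\quad(j>k).$$
*Then*
$$\mathbb E\Big[(\Phi(D)-\mathrm{Rev})\,\mathbb 1\{\textstyle\bigcup_kB_k\}\Big]\le R\sum_{k=0}^K\big(\sqrt{2nt_k}+ns_k\big)\sqrt{\mathbb P(B_k)}.$$

Our main result follows.

**THEOREM 1.** *For every NSE capacity matrix, all fares, every horizon and all arrival probabilities satisfying (1),*
$$\mathrm{Reg}(\mathrm{SSR})=O\!\left(\frac{RM\log^2(2M)}{\lambda}\right).$$
*In particular, for NSE matrices under condition (22) of ZLWW, the loss obeys this bound for every $\theta$, with $\lambda=\lambda_{\min}$.*

Without the NSE property, a cruder release rule keeps the dependence on $\lambda$.

**PROPOSITION 3.** *For every capacity matrix, under (1), some policy has regret at most $2^{O(M^2\log 2M)}R/\lambda$.*

### 4.3. Lower Bounds

Neither the factor $M$ nor a restriction on $C$ can be removed from Theorem 1.

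**THEOREM 2.** *There is an absolute constant $c>0$ such that the following holds for every $M\ge9$.*

*(i) For $0<\lambda\le c/M$, there is an empty-train base instance with $M$ legs on which every policy has regret at least $cRM/\lambda$ for all sufficiently large $\theta$.*

*(ii) For $0<\lambda\le c/M^2$, there is a partly occupied base instance with $M$ legs on which every policy has regret at least $cR\,2^{M/8}/\lambda$ for all sufficiently large $\theta$.*

*Both instances have time-varying rates. They satisfy condition (22) of ZLWW, and they satisfy (1) for every $\theta$.*

These bounds concern the hindsight benchmark. The first also separates two online problems. Let $V$ be the optimal expected revenue in our model. Let $V^{\rm agg}$ be the optimal expected revenue when only the total capacity of each leg must be respected.

**COROLLARY 1.** *For an empty train under (1), $V^{\rm agg}-V=O(RM\log^2(2M)/\lambda)$. On the instances of Theorem 2(i), with $M$ above an absolute constant and $\theta$ sufficiently large, $V^{\rm agg}-V=\Omega(RM/\lambda)$.*

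## 5. Conclusion

Under (1), and for $\lambda\le c/M$, the worst-case regret on NSE capacity matrices is $RM/\lambda$ up to a factor $\log^2(2M)$. General occupancy can make it exponential in $M$.

Several questions remain. We do not know whether the logarithms are needed, or whether stationary arrivals permit a smaller power of $M$. The exponents in Proposition 3 and Theorem 2(ii) do not match. We have not optimized the constants in SSR or tested it numerically, and we do not know whether the re-solving policy of ZLWW satisfies a similar bound.

# Online Supplementary Material

## EC.1. Proofs for Section 3

**Proof of Lemma 1.** Treat maximal sequences as separate resources. Delete every stop that is not an endpoint of a ticket. Shorten each sequence to its outermost remaining stops, and discard it if it has fewer than two. This preserves the feasible sales and the NSE property, and leaves at most $2n-1$ legs.

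The inclusion-maximal sequence types share no leg. Every other type lies in one of them, as a prefix or a suffix. Make each inclusion-maximal type a block. A ticket lies in at most one block, and a ticket in no block cannot be sold.

Within a block, a proper prefix ending at $b$ and a proper suffix starting at $a$ satisfy $b\le a$, by the NSE property. If equality never occurs, a pivot exists. Otherwise equality occurs at a single stop. Split that stop into an arrival stop and a departure stop, joined by a new leg. This changes no feasible sale, and the new leg is a pivot. Each block gains at most one leg, so the stated counts follow. □

**Proof of Lemma 2.** The lexicographic optimum is a vertex of a flow polytope with integral bounds. It is therefore integral, and the arcs strictly between their bounds form a forest on $M+1$ stops. Integral plans correspond to seatings, so its revenue is $\Phi(d)$.

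Let $x=X(d)$ and $x'=X(d+\mathbf 1_e)$. If $x'_e\le d_e$, then $x'=x$. Otherwise, decompose $x'-x$ into unit simple cycles that agree with it in sign, and choose one, $c$, with $c_e=1$. Both $x+c$ and $x'-c$ lie coordinatewise between $x$ and $x'$. The first is feasible for $d+\mathbf 1_e$ and the second for $d$.

In the order given by revenue and then lexicographic comparison, we thus have $x'\succeq x+c$ and $x\succeq x'-c$. This order is invariant under translation, so $x'=x+c$. □

**Proof of Proposition 1.** We use two elementary facts.

*Covering.* If $w$ is a flow and $0\le r\le w$, there is a flow $z$ with $r\le z\le w$ and $|z|\le\|r\|_1$. To see this, decompose $w$ into paths. For each arc $f$, mark total weight $r_f$ on the paths through $f$. Keep on each path the largest weight marked on it.

*Partial flows.* Let $\sigma_v(w)$ be outflow minus inflow at $v$. Call $w\ge0$ a *$b$-flow* if it is supported within $[0,b]$ and $\sigma_v(w)\ge0$ for all $v<b$. It decomposes into paths ending at $b$. Its *segments* are $\sigma_v(w)$ pieces of type $(v,b)$ for each $v<b$. They have the same loads as $w$ and can be cut into the slots $w$.

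For a plan $x$, let $r(x,\Delta)$ equal $\min\{x_f,\Delta\}$ on light arcs, $\beta_e$ on heavy arcs, and $0$ on blocked arcs.

*Step 1. A core flow.* Cover the amounts $\min\{\hat x_f,2\Delta_K\}$ on light arcs by a flow $z\le\hat x$. By sparsity we can take $|z|\le2M\Delta_K$. Put $g=(\hat x-z)/4$. Then
$$g_e\ge2M\Delta_K\quad(e\in H),\qquad x^K\ge2g+r(x^K,\Delta_K). \tag{EC.1}$$
The first inequality follows from the definition of $H$. The second holds on each kind of arc:

- On light arcs, $4g_f\le(\hat x_f-2\Delta_K)^+\le(x^K_f-\Delta_K)^+$.
- On heavy arcs, $x^K_e\ge\hat x_e-\Delta_K\ge\hat x_e/2+\Delta_K$.
- On blocked arcs, $x^K_f=\hat x_f\ge 4g_f$.

*Step 2. Splitting a change of plan among the stops.* Let $H_1$ consist of the heavy tickets that start before the pivot, and let $H_2=H\setminus H_1$.

For each origin $a\ge1$ of a ticket in $H_1$, define a unit flow $\phi^a$ from $0$ to $a$. Send one unit backward from $a$, and split it at every stop among the incoming arcs in proportion to $g$. Put $\phi^0=0$. These flows avoid the pivot, and hence all blocked arcs.

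Let $g(a)\ge 2M\Delta_K$ be the inflow of $g$ at $a$. Then $g(a)\phi^a\le g$, by backward induction on the stops. Indeed, if the inequality holds on the arcs leaving a stop, proportional splitting preserves it on the arcs entering that stop.

Call $b\ge1$ a *left hub* if it is an endpoint of a ticket in $H_1$. Let $\Pi_b$ consist of the following unit flows from $0$ to $b$:

- $\phi^a+\mathbf 1_e$, for each $e=(a,b)\in H_1$;
- $\phi^b$, if a ticket in $H_1$ starts at $b$.

Each member is at most $g/(2M\Delta_K)$. Let $\omega^b$ be the coordinatewise maximum of the members, and let $\rho^b$ be any one member.

At a stop $0<v<b$, all members split their inflow in the same proportions. The inflow of $\omega^b$ therefore equals that of a single member, and so is at most the outflow of $\omega^b$. Hence $\omega^b$ and $\omega^b-\rho^b$ are $b$-flows.

For any vector $c$, put
$$c^b=\sum_{e=(a,b)\in H_1}c_e(\phi^a+\mathbf 1_e)-\sum_{e=(b,b')\in H_1}c_e\phi^b .$$
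This vector is conserved at every stop $0<v<b$. Also $\sum_bc^b=c_{H_1}$, because the $\phi$ terms cancel. The functionals $c\mapsto\sigma_0(c^b)$ and $c\mapsto c^b_f/\omega^b_f$, for $\omega^b_f>0$, are local at $b$. When $\omega^b_f=0$, we have $c^b_f=0$.

After reversing the route, the tickets in $H_2$ start before the pivot. The same construction gives *right hubs*. Let $\mathcal F$ contain all coordinates and the functionals of all hubs. There are at most $2M$ hubs and $O(M^2)$ arcs, so $|\mathcal F|=O(M^3)$. Indexing all hubs by $i$, we have
$$0\le\rho^i\le\omega^i\le1,\qquad\Delta_K\sum_i\omega^i\le g,\qquad\sum_ic^i=c_H. \tag{EC.2}$$
Below, operations at a hub are described for left hubs. Right hubs are treated on the reversed route.

*Step 3. The invariant.* We say that the stock is in state $(x,\Delta)$ if it consists of slots $y$, the segments of each $\Delta(\omega^i-\rho^i)$, and uncut stock described by a flow $Z$, where
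$$x=y+Z+\Delta\sum_i(\omega^i-\rho^i),\qquad Z\ge\Delta\sum_i\rho^i+r(x,\Delta). \tag{EC.3}$$
The idle and blocked coordinates of $y$ serve only for bookkeeping.

To reach state $(x^K,\Delta_K)$, take $y=g-\Delta_K\sum_i(\omega^i-\rho^i)\ge0$ and $Z=x^K-g$. The slots $y$ and the segments together have the same loads and blocked coordinates as $g$. They can therefore be cut from the stock that $g$ describes. The inequality in (EC.3) follows from (EC.1) and (EC.2).

*Step 4. Releasing slots.* Suppose we are in state $(x,\Delta)$, with $x$ sparse and $\Delta\ge\Delta_0$. Within $Z$, replace each $\Delta\rho^i$ by $\Delta$ units on an auxiliary arc with the same endpoints. Cover these amounts and $r(x,\Delta)$, and then undo the replacement. This gives a flow $\tilde Z\le Z$ that satisfies the inequality in (EC.3), with
$$|\tilde Z|\le2M\Delta+M\Delta+M\Delta_0\le4M\Delta .$$
Cut $Z-\tilde Z$ into slots and replace $Z$ by $\tilde Z$. The invariant still holds, and now $x_e-y_e\le4M\Delta+2M\Delta$ for every ticket.

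*Step 5. Changing the plan.* Suppose we are in state $(x,2\delta)$ and the next plan is $x+c$, with $|F(c)|\le\delta$ for all $F\in\mathcal F$. For each hub put $w^i=\delta\omega^i+c^i$. Then $w^i\ge0$.

The net outflows of $w^i$ agree with those of $\delta(\omega^i-\rho^i)$ at all stops strictly between $0$ and the hub. At stop $0$ the net outflow is larger by $\delta+\sigma_0(c^i)\ge0$. From a path decomposition of $w^i$, remove paths starting at $0$ with this total weight, and call their sum $u^i$. Then $w^i-u^i$ has exactly the segments of $\delta(\omega^i-\rho^i)$. We hold twice that many, and we cut half of them into the slots $w^i-u^i$.

Let $L$ be the set of light arcs, and put
$$y'=y+\sum_i(w^i-u^i),\qquad Z'=Z+c_L+\sum_i(u^i-\delta\rho^i).$$
Since $c$ vanishes on blocked arcs, (EC.2) gives
$$x+c=y'+Z'+\delta\sum_i(\omega^i-\rho^i).$$
On a light arc, $\min\{x_f,2\delta\}+c_f\ge\min\{x_f+c_f,\delta\}$. Hence $Z'\ge\delta\sum_i\rho^i+r(x+c,\delta)\ge0$.

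The plans $x$ and $x+c$ have equal loads, and so do $w^i-u^i$ and $\delta(\omega^i-\rho^i)$. Thus $Z'$ has the same loads as $Z$. Its blocked coordinates are also unchanged. It is therefore a flow that describes the same uncut stock, and we are in state $(x+c,\delta)$.

We apply Step 4 after Step 3 and after each use of Step 5. After $x^0$, we also cut the remaining segments into the slots $\Delta_0\sum_i(\omega^i-\rho^i)$. This leaves $y=x^0-Z$ with $Z\ge\beta$. □

**Proof of Proposition 2.** Give stop $v$ the weight
$$w_v=\frac{\mu(\{e:v\text{ is an endpoint of }e\})}{4t}+\frac1{2M+2}.$$
These weights sum to at most $1$. Put $\tau_v=\sum_{u<v}w_u+w_v/2$ and $J=\lceil\log_2(2M+2)\rceil$. At level $j=0,\dots,J$, group the stops by the value of $\lfloor2^j\tau_v\rfloor$.

There are at most $2^j$ groups at level $j$. Each is an interval of stops, and all are singletons at level $J$. In a group with at least two stops, the extreme values of $\tau$ differ by at least half the group's weight. Its weight is therefore at most $2^{1-j}$, and the tickets with an endpoint in it have total mass at most $8t2^{-j}$.

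A level-$j$ *cell* is a nonempty set consisting of all tickets in $\operatorname{supp}\mu$ with a given origin group and a given destination group. The cells form a tree whose leaves are single tickets. Let $\mathcal S$ be the family of distinct cells. It is laminar, so it has at most $2n$ members.

The *hull* of a cell is the shortest interval containing its tickets. Give each nonleaf cell $S$
$$\sum_{S'\text{ child of }S}\beta[S']-\beta[S]$$
pool slots spanning its hull. This number is nonnegative by subadditivity. Give the root a further $\beta[\mathrm{root}]+\sqrt{\Lambda t}$ slots.

(a) By telescoping, the load of the pools on leg $\ell$ exceeds that of the vector $\beta$ by at most
$$\sqrt{\Lambda t}+\sum_{S'\ne\mathrm{root}}\beta[S']\,\mathbb 1\{\ell\text{ lies in the hull of the parent of }S'\text{ but not in that of }S'\}.$$
Suppose $S'$ is at level $j+1$ and its indicator equals $1$. Then both ends of $\ell$ lie in one level-$j$ group, which is the origin group or the destination group of the parent. At most $2\cdot2\cdot2^{j+1}$ cells at level $j+1$ have an endpoint in that group. They are disjoint and have total mass at most $8t2^{-j}$.

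By Cauchy–Schwarz, each level contributes at most $8\sqrt{\Lambda t}$. The excess load is therefore at most $W$. Adding idle arcs to $Z-\beta$ and the pools gives a flow of value $|Z|+W$ with the blocked coordinates of $Z$. This proves (a).

(b) Send each request up the tree to the first pool with an unused slot. We claim that at most $\beta[S]+\xi(S)$ requests pass beyond a nonroot cell $S$. This holds at the leaves by assumption. At other cells, sum the bounds for the children and subtract the pool size. The result is $\beta[S]+\xi(S)$, which is nonnegative. At the root the same calculation gives $\xi(\mathrm{root})-\sqrt{\Lambda t}\le0$, so no request is left over. □

**Proof of Lemma 3.** An *operation* takes a piece of a specified type and either splits it at a specified stop or labels it as a slot of a specified kind. We count the operations that are needed:

- An original sequence touches stop $0$ or $M$, and can be cut piece by piece from its other end. This uses $O(M^2)$ operations.
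- A held segment can be cut one ticket or idle arc at a time. This uses $O(M(n+M))$ operations.
- Labeling uses $O(n)$ operations.

The total is $O(M/\lambda)$, because $n\le1/\lambda$ and $M\le2/\lambda$.

For each operation, add one fictitious seat trimmed to its input type. If the fractional process has performed the operation $\Gamma$ times after a round of cuts, perform it $\lceil\Gamma\rceil$ times. Every type of piece is then produced at least as often as before. Each operation consumes less than one extra input, which its fictitious seat supplies. Performing the operations of a round in decreasing order of input length is therefore feasible. One more seat rounds $W$ up. □

## EC.2. Proofs for Section 4

We use three standard inequalities for independent random variables.

- *Bounded differences* (McDiarmid 1989). If changing variable $i$ changes $f$ by at most $c_i$, then $\mathbb P(|f-\mathbb Ef|>u)\le2\exp(-2u^2/\sum_ic_i^2)$.
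- *Chernoff.* A sum $A$ of indicators satisfies $\mathbb P(A<\mathbb EA-u)\le\exp(-u^2/(2\mathbb EA))$.
- *Bernstein.* A sum $G$ of centered variables in $[-1,1]$, with total variance at most $v$, satisfies $\mathbb P(|G|>u)\le2\exp(-u^2/(2v+2u/3))$.

**Proof of Lemma 4.** Condition on the common periods. Then $f(D')-f(D'')$ has mean zero and depends on at most $2t$ independent requests. Changing one request changes it by at most $4$. The bounded differences inequality gives the result. □

**Proof of Lemma 5.** Let $k$ be the largest index for which $B_k$ occurs, and fix a ticket $e$. Either every request for $e$ receives a slot of its own ticket, or the last one that does not arrives in some epoch $j$. In the second case, at least $y^j_e+Q^j_e$ requests receive such slots. This is at least $x^k_e$ if $j>k$, and at least $y^k_e$ if $j\le k$. Sales of $e$ are therefore at least
$$\min\{D_e,x^k_e-s_k\}\ge x^k_e-s_k-(D^k_e-D_e)^+.$$
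Also $\Phi(D)\le\Phi(D^k)+\sum_ep_e(D_e-D^k_e)^+$. Together these give
$$\Phi(D)-\mathrm{Rev}\le R(\|D-D^k\|_1+ns_k).$$
Finally, $\mathbb E\|D-D^k\|_1^2\le n\sum_e\operatorname{Var}(D_e-D_e^k)\le2nt_k$. Apply Cauchy–Schwarz for each $k$ and sum. □

**Proof of Theorem 1.** By Lemma 1, it suffices to treat one block. The policy uses $W+O(M/\lambda)$ fictitious seats, where $W=O(\Delta_0\log(2M))$. By (4), their cost is within the stated bound. It remains to show that
$$\mathbb E[\Phi(D)-\mathrm{Rev}]=O(R\Delta_0).$$
Steps 1–3 treat the case $T>t_0$. Put $\xi=D-D^0$. If $\hat x$ is not sparse, take $\mathcal F$ to be the coordinates.

*Step 1. Bad events.* For $1\le k\le K$, let $B_k$ be the event that one of the following holds:

- $|F(x^{k-1}-x^k)|>\Delta_{k-1}$ for some $F\in\mathcal F$;
- $Q^k_e<12M\Delta_k$ or $D^{k-1}_e<12M\Delta_K$ for some $e$.

Include in $B_K$ also the events $\|x^K-\hat x\|_\infty>\Delta_K$ and $\min_e\min\{\hat D_e,D^K_e\}<12M\Delta_K$. Let $B_0$ be the event that $|\xi(S)|>\beta[S]$ for some $S\in\mathcal S$, or that
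$$\Phi(D)>\Phi(D^0)+p\cdot\xi_H+R\Delta_0 .$$

The objects $H$, $\mathcal F$ and $\mathcal S$ depend only on $\hat D$, which is independent of the other two request sequences. The demands $D^{k-1}$ and $D^k$ differ only in epoch $k$, which has at most $t_{k-1}$ periods. Conditionally on $\hat D$, Lemmas 2 and 4 bound the failure probability of each $F$ by $2e^{-2^k\Lambda/32}$.

Lemma 4 gives the same bound, with $k=K$, for each coordinate of $x^K-\hat x$. It also gives it, with $k=0$, for the last displayed event, using $f(d)=(\Phi(d)-p\cdot d_H)/R$.

By (1) and (4), $\mathbb EQ^k_e\ge24M\Delta_k$, and every total demand has mean at least $24M\Delta_K$. Chernoff's inequality bounds each low-demand event in $B_k$ by $e^{-2^k\Lambda}$.

Every $S\in\mathcal S$ has $\mu(S)\ge\lambda t_0\ge\Lambda$, so $\beta[S]=\sqrt{\Lambda\mu(S)}\le\mu(S)$. The variance of $\xi(S)$ is at most $2\mu(S)$. Bernstein's inequality gives $\mathbb P(|\xi(S)|>\beta[S])\le2e^{-\Lambda/5}$. Altogether,
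$$\mathbb P(B_k)=O(M^3)\,(2M)^{-10\cdot2^k}\qquad(0\le k\le K).$$

*Step 2. Loss on bad events.* Let $k<K$, and suppose no $B_j$ with $j>k$ occurs. Then (3) holds down to level $k$. For $j\ge k$, every light ticket satisfies
$$x^j_e<10M\Delta_K+2\Delta_K\le12M\Delta_K\le D^j_e, \tag{EC.4}$$
and likewise $\hat x_e<\hat D_e$. Positive light arcs thus lie strictly between their bounds, and all these plans are sparse by Lemma 2.

Proposition 1 now gives $y^j_e\ge x^j_e-6M\Delta_j$ for $j\ge k$. Since $\|x^j-x^k\|_\infty\le\Delta_j$,
$$y^j_e+Q^j_e\ge x^k_e+5M\Delta_j\qquad(j>k). \tag{EC.5}$$
For $k=K$, the inequality $y^K_e\ge x^K_e-6M\Delta_K$ always holds, by step 3 of Algorithm 1. Lemma 5 therefore applies with $s_k=6M\Delta_k$. The bad events contribute at most
$$O(R\Delta_0)\sum_{k\ge0}2^kM^{9/2}(2M)^{-5\cdot2^k}=O(R\Delta_0).$$

*Step 3. Loss on the good event.* Suppose no $B_k$ occurs. Then at least $x^0_e-\beta_e$ slots are cut for each ticket $e$. A light ticket sells at least $x^0_e$ units, because $D_e\ge Q^K_e\ge12M\Delta_K>x^0_e$ by (EC.4).

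Now let $e$ be heavy. Suppose its last rejection before epoch $0$ occurs in epoch $j$. By (EC.5) and $\xi_e\le\Delta_0$, the number rejected by then is at most
$$D_e-Q^j_e-y^j_e\le D^0_e-x^0_e .$$
A request reaches the pools only after all slots of $e$ are used and $D^0_e-x^0_e$ requests have been rejected. The number reaching the pools is therefore at most
$$\big(D_e-(x^0_e-\beta_e)-(D^0_e-x^0_e)\big)^+=\beta_e+\xi_e .$$
Proposition 2(b) seats them all. Hence at most $D^0_e-x^0_e$ requests are rejected, and at least $x^0_e+\xi_e$ are sold. It follows that
$$\mathrm{Rev}\ge\Phi(D^0)+p\cdot\xi_H\ge\Phi(D)-R\Delta_0 .$$

*Step 4. Short horizons.* Let $T\le t_0$. The value of (2) is concave in $d$, so $p\cdot x\ge\mathbb E\Phi(D)$. Let $A$ count the admitted requests, and now put $\xi=A-x_E$. The admitted requests have expected total fare $p\cdot x$.

By the Chernoff and bounded differences inequalities, the conditions on $\xi$ in Proposition 2(b) fail with probability $O(n)e^{-\Lambda/2}$. When they hold, at most $\beta_e+\xi_e$ requests for $e$ reach the pools, and every admitted request is seated.

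In all cases, at most $\|\xi\|_1+\sum_e\beta_e$ admitted requests are unseated. This quantity has root mean square at most $2\sqrt{n\Lambda T}$. By Cauchy–Schwarz, the expected lost fare is $O(R\sqrt{\Lambda T})=O(R\Delta_0)$. □

**Proof of Proposition 3.** A *pattern* is a type of maximal sequence together with a set of disjoint tickets inside it. Consider the linear program that chooses nonnegative amounts of the patterns to maximize revenue, subject to the supply of each sequence type and to the demands $d$. Its value is at least $\Phi(d)$. It has at most $2M^2$ rows, so its lexicographic optimum $U(d)$ has at most $2M^2$ nonzero entries.

Every column is a $0$–$1$ vector with at most $M+1$ ones. By Cramer's rule and Hadamard's inequality, the entries of every inverse basis matrix are at most $\kappa=(M+1)^{M^2}$ in absolute value. Lexicographic selection amounts to one generic perturbation of the objective, so $U(d)$ moves continuously through basic solutions as $d$ varies. Hence
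$$\|U(d)-U(d')\|_\infty\le\kappa\|d-d'\|_1 .$$

Use the epochs and forecasts of Section 4.1, now with $t_0=\lceil(24M^4\kappa/\lambda)^2\rceil$ and $\Delta_k=2^kM^2\kappa\sqrt{t_0}$. At epoch $k$, raise the number of sequences cut according to each pattern $P$ to
$$\lfloor(U_P(D^k)-\Delta_k)^+\rfloor.$$
If $k<K$ and $\|U(D^k)-U(D^{k+1})\|_\infty>\Delta_k$, stop cutting permanently instead. Until then, these counts are nondecreasing and feasible.

Let $x^k$ be the ticket totals of $U(D^k)$. If cutting has not stopped by level $k$, then for $j\ge k$,
$$y^j_e\ge x^j_e-4M^2\Delta_j,\qquad x^j_e\ge x^k_e-2M^2\Delta_j .$$

Let $B_0$ be the sure event. For $k\ge1$, let $B_k$ be the event that $\|D^{k-1}-D^k\|_\infty>2^{k-1}\sqrt{t_0}$ or that some $Q^k_e<6M^2\Delta_k$. Outside $B_k$, the test at level $k-1$ passes. Since $\mathbb EQ^k_e\ge12M^2\Delta_k$, the bounded differences and Chernoff inequalities give $\mathbb P(B_k)\le3ne^{-2^k/4}$.

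Lemma 5 with $s_k=4M^2\Delta_k$ now bounds the regret by $(2M)^{O(1)}\kappa^2R/\lambda$. This includes the case $K=0$. □

**Proof of Theorem 2.** In both instances the stops have integer positions. A fare equals the length of the ticket, plus a fixed bonus if the ticket is *premium*. For a seating, put
$$\Psi=\text{unused length}+\text{bonus}\times\text{number of unserved premium requests}.$$
Revenue plus $\Psi$ does not depend on the seating. Regret is therefore the expected difference between the policy's $\Psi$ and the smallest $\Psi$ attainable in hindsight.

*Step 1. A common argument.* Consider a base instance with $T$ periods, scaled by $\theta$. Give the premium tickets weights $h_e$ with $|h_e|\le\eta$. Suppose that:

(a) There are at most four *key* tickets, each with probability $T\lambda$ in the last base period. A statistic $Y$ of the seating changes only when a key ticket is sold, and then by at most $1$.

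(b) Every final seating satisfies $|Y-\sum_eh_eD_e+\alpha_\theta|\le\gamma\Psi$, where the sum is over premium tickets and $\alpha_\theta$ is a constant.

(c) The weights of two independent arrivals in the last base period differ by at least $\eta/2$ with probability at least $1/4$. Here a nonpremium or absent request has weight zero.

(d) With probability $1-e^{-\Omega(\theta)}$, some seating has $\Psi=0$.

Let $G$ be the total weight arriving in the last $t\le\theta$ periods, and let $G'$ be an independent copy. By (c), $\mathbb E(G-G')^2\ge t\eta^2/16$. Also $\mathbb E(G-G')^4\le48t^2\eta^4$. For every real $u$, Hölder's inequality gives
$$\mathbb E|G-u|\ge\tfrac12\mathbb E|G-G'|\ge\frac{(\mathbb E(G-G')^2)^{3/2}}{2(\mathbb E(G-G')^4)^{1/2}}\ge c_1\eta\sqrt t,$$
where $c_1>0$ is absolute.

The variable $G$ is independent of the history before these periods. During them, $Y$ moves by at most $4T\lambda t$ in expectation. By (b), every policy satisfies
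$$\gamma\,\mathbb E\Psi\ge c_1\eta\sqrt t-4T\lambda t .$$
Take $t=\lfloor(c_1\eta/(8T\lambda))^2\rfloor$. This is at least $1$ in both instances below, if $c$ is small enough. Since $\Psi$ is always at most linear in $\theta$, condition (d) makes its hindsight expectation tend to zero. For all large $\theta$, every policy thus has regret
$$\Omega\big(\eta^2/(\gamma T\lambda)\big). \tag{EC.6}$$
In both instances every ticket will have probability at least $T\lambda$ in the last base period. This gives (1) and condition (22) of ZLWW.

*Step 2. The empty train.* Put $m=M-6$. The base instance has one empty seat, on a route from position $0$ to position $8m$. The intermediate stops are:

- $a_0=1$ and $a_1=2$;
- $w_j$ for $0\le j\le m$, at position $2m+j$ for even $j$ and $5m+j$ for odd $j$;
- $b_0=8m-2$ and $b_1=8m-1$.

Let $\chi(j)=\lfloor j/2\rfloor\bmod2$. The tickets are:

- the key tickets $(0,a_i)$ and $(b_i,8m)$, for $i=0,1$;
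- *feeder* $j$ for $0\le j\le m$, which is $(a_{\chi(j)},w_j)$ for even $j$ and $(w_j,b_{\chi(j)})$ for odd $j$;
- *link* $j$ for $1\le j\le m$, with endpoints $w_{j-1}$ and $w_j$;
- the through ticket $(0,8m)$.

Feeders $0,\dots,m-1$ are premium, with bonus $m$. A seat holds at most one even feeder and one odd feeder, so $R\le10m$.

Take $T=8$. The first six periods bring, with certainty, the four key tickets, feeder $m$ and the through ticket. Period $7$ brings a uniformly random link. In period $8$, feeder $0$ has probability $1/(4m)$, each other premium feeder has probability $1/(2m)$, and each remaining ticket has probability $8\lambda$. These are valid probabilities for small $c$.

Give feeder $j$ the weight $h_j=(-1)^j(m-j)$, so that $h_m=0$ and $\eta=m$. In period $8$, the weight is zero with probability at least $1/2$. It has absolute value at least $m/2$ with probability at least $1/4$. This proves (c).

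Score a seat $+1$ if it holds two key tickets with equal indices, $-1$ if it holds two with different indices, and $0$ otherwise. The total score $Y$ satisfies (a).

We next check (b). A fully used seat holds either the through ticket or a chain consisting of a key ticket, a feeder, some link $j$, a feeder and a key ticket. In the first case its score and weight are both zero. In the second, its score is $(-1)^{j-1}=h_{j-1}+h_j$, which is again its total weight.

A seat with unused length $u\ge1$ has total weight at most $u+1$ in absolute value:

- With no feeder, its weight is zero.
- With one feeder, either $[2,2m]$ or $[6m,8m-2]$ is unused, so $u\ge m$.
- With an even feeder $j$ and an odd feeder $j'$, its weight is $j'-j$, and the gap between them has length $3m+j'-j$. If the gap is empty, then $u\ge2m$. Otherwise it holds one link, of length $3m\pm1$, and so $-1\le j'-j\le u+1$.

Score and weight thus differ by at most $3u$ on every seat. An unserved premium request has $|h_j|\le m$, which is its bonus. Hence (b) holds with $\gamma=3$ and $\alpha_\theta=0$.

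For (d), let $D_j$ be the demand for feeder $j$. Define $z_1=D_0$ and $z_{j+1}=D_j-z_j$ for $1\le j<m$. Each $z_j$ has mean $\theta/(4m)$. Fill $z_j$ seats with the chain through link $j$, and fill the other seats with through tickets.

This is feasible when $\sum_jz_j\le\theta$ and each $z_j$ lies between zero and the demand for link $j$. These inequalities have expected slack linear in $\theta$, so they hold with probability $1-e^{-\Omega(\theta)}$. The resulting seating has $\Psi=0$.

Now (EC.6) gives regret $\Omega(m^2/\lambda)=\Omega(RM/\lambda)$, which proves (i).

*Step 3. The partly occupied train.* Put $k=\lfloor(M-2)/7\rfloor$ and give every leg length $1$. Take disjoint triples of consecutive stops $s_i<v_i<r_i$ for $0\le i\le k$, with tickets $I_i=(s_i,r_i)$. For $i\ge1$, the two *halves* $(s_i,v_i)$ and $(v_i,r_i)$ of $I_i$ are also tickets.

For each half $P$ of $I_i$, add a new stop $a_P$ before all triples and a new stop $b_P$ after them. Add four connecting tickets: from $a_P$ to the origins of $P$ and $I_{i-1}$, and from their destinations to $b_P$. This uses $7k+2$ legs. Any remaining legs are occupied on every seat.

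The base instance has one seat free exactly on $I_i$ for each $i\ge1$, and one seat free exactly on $(a_P,b_P)$ for each half $P$. The halves and $I_1,\dots,I_k$ are premium, with bonus $1$, so $R\le2M$. The only key ticket is $I_0$.

The mean base demands are $1/2$ for $I_k$, $3/2$ for $I_1,\dots,I_{k-1}$, $1$ for each half, and $2$ for each nonpremium ticket. To realize them, take $T=2n-1=O(M)$. In the last period, $I_k$ has probability $1/2$ and every other ticket has probability $T\lambda$. Each other ticket has two earlier periods of its own, which supply the rest of its mean. This is possible for $\lambda\le c/M^2$.

Give $I_i$ weight $2^i$ and its halves weight $2^{i-1}$, for $i\ge1$. Then (c) holds with $\eta=2^k$. Let $Y$ be minus the number of sales of $I_0$, so that (a) holds.

To check (b), count $I_0$ with weight $1$ when summing over a seat. A fully used seat of type $I_i$ then carries weight $2^i$. No ticket joins two different triples. So, if $P$ is a half of $I_i$, a fully used seat of type $(a_P,b_P)$ holds two connecting tickets and, between them, either $P$, or $I_{i-1}$, or both halves of $I_{i-1}$. Its weight is $2^{i-1}$ in every case.

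Let $\alpha_\theta$ be the sum of these full-use weights over all seats. Every seat carries a weight in $[0,2^{k+1}]$, and an unserved premium request has weight at most $2^k$. Hence (b) holds with $\gamma=2^{k+1}$.

For (d), sell $z_i$ seats of type $I_i$ as two halves and the others as $I_i$. Let $z_P$ seats of type $(a_P,b_P)$ carry $P$, and let the others carry $I_{i-1}$. All premium requests are served if
$$z_k=\theta-D_{I_k},\qquad z_P=D_P-z_i\quad(P\text{ a half of }I_i),$$
$$z_i=3\theta-D_{I_i}-\sum_{P\text{ a half of }I_{i+1}}z_P\qquad(1\le i<k).$$
These equations determine integers that are fixed linear combinations of $\theta$ and the demands, each with mean $\theta/2$. Each nonpremium ticket is used at most $\theta$ times in expectation, against a mean demand of $2\theta$. The seating is therefore feasible with probability $1-e^{-\Omega(\theta)}$, and it has $\Psi=0$.

By (EC.6), the regret is $\Omega(2^k/(M\lambda))$. Since $R\le2M$ and $2^{M/7}/M^2=\Omega(2^{M/8})$, this proves (ii). □

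**Proof of Corollary 1.** On an empty train, any sales that respect the leg capacities extend to a plan. Thus $V^{\rm agg}\le\mathbb E\Phi(D)$, and Theorem 1 gives the upper bound. By Theorem 2(i), the lower bound follows once we show that, for long horizons,
$$\mathbb E\Phi(D)-V^{\rm agg}=O(R\log(2M)/\lambda).$$

Keep $\Lambda$, but replace $M$ by $1$ in $t_0$, in the definition of $H$, and in the thresholds defining the events $B_k$. Then $\Delta_0=O(\log(2M)/\lambda)$. Assume $T>t_0$. Compute all plans with $\lceil\Delta_0\rceil$ fewer seats, which lowers $\Phi$ by at most $R\lceil\Delta_0\rceil$.

A slot is now just a reservation of leg capacity. For $k<K$, test only whether $\|x^k-x^{k+1}\|_\infty\le\Delta_k$. Until the first failure, set
$$y^k_e=\lceil(x^k_e-\Delta_k)^+\rceil,$$
except that $y^0_e=x^0_e$ for light tickets. These reservations are nondecreasing. They are feasible because $y^k_e\le x^k_e$. A request that SSR would send to the pools is now accepted if it fits in the unreserved capacity.

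Take $\mathcal F$ to be the coordinates. In $B_0$, replace the conditions on cells by $|\xi(S)|\le\Delta_0$, where $S$ is either a single heavy ticket or the set of heavy tickets using one leg. By Lemma 4, the probability bounds in Step 1 of the proof of Theorem 1 remain valid. Lemma 5 with $s_k=\Delta_k$ bounds the loss on bad events by $O(R\Delta_0)$.

On the good event, the rejection count in Step 3 of that proof is unchanged. For a heavy ticket, the slots and the additional requests together number at most $x^0_e+\xi_e$. The load on any leg therefore exceeds that of $x^0$ by at most $\Delta_0$, so all additional requests fit. As in that step, the loss on this event is at most $R\Delta_0$. □
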